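# Co-occurrence Probabilities for Binary Matrices with Fixed Margins

Claude

*Autonomous unpublished manuscript*

**Key Words:** binary matrices, co-occurrence, Markov chain, zeros of polynomials, rare events

**Abstract:** Let $T$ count the columns in which two given rows of a uniformly random binary matrix with prescribed margins both contain a 1. For all feasible margins, we show that $T$ has a log-concave law and is distributed as a sum of independent variables with values in $\{0,1,2\}$. We also show that every probability concerning $T$, however small, can be approximated with small *relative* error in randomized polynomial time. For any fixed number of rows, we give such an algorithm for one tail, the one used in tests of mutual exclusion.

## 1. Introduction:

Let an $m\times n$ table of 0s and 1s record which of $m$ species live in which of $n$ habitats. Let $M$ be uniform among the binary matrices with the same row and column sums, and let $T$ be the number of habitats that species 1 and 2 share in $M$. Under the null model of Connor and Simberloff [9], the evidence that two species avoid or attract each other is a tail probability of $T$.

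This probability motivated Krebs [16]. He studied the walk that picks two 1s at random and, when they lie in a $2\times2$ permutation submatrix, complements that submatrix. He gave a polynomial bound on its relaxation time under a restriction on the margins. Kannan, Tetali and Vempala [14] conjectured that no restriction is needed, and Fu, Qin and Wang [10] have now proved this.

Rapid mixing leaves two parts of the original problem open. First, it does not describe the law of $T$. Neal, Domagalski and Sagan [21] give the law under four simpler null models and report that under this one it is unknown. Estimates from asymptotic enumeration, as in [15], need regularity assumptions on the margins. Second, uniform samples estimate a probability $p$ only after about $1/p$ trials, and $p$ may be exponentially small. Exact counting by dynamic programming [20] is polynomial when the column sums are bounded.

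The second difficulty is acute in cancer genomics, where the rows are genes and the columns are tumours. There one asks whether a small set of rows covers unusually many columns [8]. To reach small probabilities, later tests replace the fixed-margin model by models built from independent entries [5], [18].

We prove three results. Each holds for all feasible margins.

* The law of $T$ is log-concave and is that of a sum of independent $\{0,1,2\}$-valued variables. If its standard deviation $\sigma$ is positive, it is within $2/\sigma$ of normal in Kolmogorov distance.
* For every set $E$, the probability $\Pr[T\in E]$ has a fully polynomial randomized approximation scheme.
* For each fixed $k$, there is such a scheme for the probability that $k$ given rows together cover *at least* a given number of columns. There is also one for the probability that *at most* a given number of columns contain all $k$ rows. The exponent in the running time is $O(k^2)$.

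We know of no earlier polynomial algorithm with a relative error guarantee for these probabilities under arbitrary margins. Our exponents are large, and we do not claim that the algorithms are practical.

Section 2 fixes notation and quotes four theorems. Section 3 factors the law of $T$. Section 4 bounds the eigenvalue of a weighted version of Krebs's walk and uses it to estimate rare values of $T$. Section 5 treats $k$ species. The three results above are Proposition 6 with Corollary 8, Proposition 12, and Proposition 15.

## 2. Some Definitions:

Write $\mathfrak A=\mathfrak A(\mathbf r,\mathbf s)$ for the class of $m\times n$ binary matrices with row sums $\mathbf r$ and column sums $\mathbf s$. We assume it is not empty, and put $N=\sum r_i$. Complementing a $2\times2$ permutation submatrix is an *interchange*. Two matrices form an *edge* if they differ by one interchange.

Fix $k\ge2$. In Sections 3 and 4, $k=2$. By appending zero rows or columns, we may assume $m>k$ and $n\ge2$. Put $D=r_1+\dots+r_k$.

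A *top* is a $k\times n$ binary matrix $A$ with row sums $r_1,\dots,r_k$. Its *profile* $c(A)$ is its vector of column sums. A *bottom* is an $(m-k)\times n$ binary matrix $X$ with row sums $r_{k+1},\dots,r_m$ and column sums $\mathbf s-c$, for some $c\in\{0,\dots,k\}^n$. We call this $c$ its profile $c(X)$. A member of $\mathfrak A$ consists of a top and a bottom with equal profiles. Let $W(c)$ be the number of bottoms with profile $c$, and put
$$V_h(c)=\sum_j\min(c_j,h).$$

**Theorem 1.** *A vector $c\in\{0,\dots,k\}^n$ with sum $D$ is the profile of a top if and only if, for each $h\le k$, $V_h(c)$ is at least the sum of the $h$ largest of $r_1,\dots,r_k$.*

**Proof:** This is the Gale–Ryser theorem [22].

**Theorem 2.** *If $f$ is a real function with mean $\bar f$ on any nonempty class of binary matrices with fixed margins, then*
$$\sum_M(f(M)-\bar f)^2\le\tfrac12\sum_{\text{edges }\{M,M'\}}(f(M)-f(M'))^2 .$$

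**Proof:** This restates Theorem 2.2 of [10].

A quantity can be *approximated* if a randomized algorithm, running in time polynomial in $m$, $n$ and $1/\epsilon$, finds it to within a factor $1\pm\epsilon$ with probability at least $3/4$. Taking medians of repeated runs makes failure exponentially unlikely. A law can be *simulated* if it can be sampled to within total variation distance $\epsilon$ in such time. By Theorem 2, the uniform law on a nonempty class can be simulated.

**Theorem 3.** *The number of binary matrices with given margins can be approximated, even when some cells are required to be 0.*

**Proof:** See Jerrum, Sinclair and Vigoda [12].

In Section 5 we use the *Lorentzian* polynomials. They are homogeneous with nonnegative coefficients, and we count 0 among them. Only the following facts are needed.

**Theorem 4.** *Products, partial derivatives and nonnegative linear substitutions preserve the Lorentzian property. Monomials are Lorentzian. A nonzero Lorentzian polynomial is log-concave on the positive orthant.*

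*Let $\phi$ be a real function on the $s$-subsets of $\{1,\dots,m\}$. Suppose that for all $S,S'$ and $i\in S\setminus S'$ there is $i'\in S'\setminus S$ with*
$$\phi(S-i+i')+\phi(S'+i-i')\le\phi(S)+\phi(S').$$
*Then $\sum_S t^{\phi(S)}\prod_{i\in S}x_i$ is Lorentzian for $0<t\le1$.*

**Proof:** See Brändén and Huh [4], Section 2 and Theorem 3.14.

For a statistic $U$ on $\mathfrak A$ with values in $[0,kn]$, and $t>0$, put
$$Z(t)=\sum_Mt^{U(M)},\qquad \pi_t(M)=t^{U(M)}/Z(t).$$
The integer powers of $1+1/(kn)$ are the *grid points*. We record two routine devices.

**Lemma 5.** *(i) Suppose the law of $U$ under $\pi_t$ can be simulated along a run of polynomially many consecutive grid points that includes 1. Then $Z(t)$ can be approximated at each of them.*

*(ii) Suppose $Q=z_\alpha h_\alpha$ for every $\alpha$ in a list of polynomial length. Suppose each $z_\alpha>0$ can be approximated, and each $h_\alpha$ is the mean of a $[0,1]$-valued variable that can be simulated. If $Q>0$ implies $\max h_\alpha\ge\eta$, where $1/\eta$ is a known polynomial, then $Q$ can be approximated.*

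**Proof:** (i) Theorem 3 gives $Z(1)$. For consecutive grid points, $Z(t')/Z(t)$ is the $\pi_t$-mean of $(t'/t)^U$, a variable in $[1/e,e]$. Estimate these means and multiply.

(ii) Estimate each $h_\alpha$ to within $\epsilon\eta/10$. Return 0 if all the estimates are below $\eta/2$. Otherwise use the $\alpha$ with the largest estimate. ■

## 3. Factoring the Co-occurrence Distribution:

Take $k=2$ and $U=T$. Since $T$ is the number of 2s in the profile, it is also defined for bottoms and for profiles. Let $p_i$ be the number of bottoms with $T=i$. The profile of such a bottom has $D-2i$ entries equal to 1, so the number of matrices in $\mathfrak A$ with $T=i$ is
$$f_i=p_i\binom{D-2i}{r_1-i}.\tag{1}$$
The numbers $p_i$ depend on $r_1$ and $r_2$ only through their sum $D$.

**Proposition 6.** *The polynomial $G(u)=\sum p_iu^i$ has only real zeros. Every nonzero root of $Z(t)=\sum f_it^i$ has negative real part. The sequence $(f_i)$ is log-concave, and its support is an interval.*

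We begin with a standard lemma on the half-plane property; compare [7] and [23].

**Lemma 7.** *Let $\Omega\subset\mathbb C^q$ be open and connected. Let $g(x,z)$ be a polynomial with no zero such that $\operatorname{Re}x>0$ and $z\in\Omega$. Then the coefficient of each power of $x$ either vanishes identically or has no zero in $\Omega$.*

**Proof:** Let $d$ be the degree in $x$. Apply Hurwitz's theorem to $x^{-d}g$ as $x\to+\infty$. It shows that the leading coefficient has no zero in $\Omega$. By the Gauss–Lucas theorem, $\partial_x^ig$ then satisfies the hypothesis for each $i\le d$. Let $x\downarrow0$ and apply Hurwitz's theorem again. ■

**Proof of Proposition 6:** The elementary symmetric polynomial $e_s(x_1,\dots,x_m)$ is a coefficient of $\prod_i(y+x_i)$. By Lemma 7 it does not vanish when all $x_i$ lie in the open right half-plane, and so neither does $\prod_je_{s_j}$. Extract the coefficients of $x_m^{r_m},\dots,x_3^{r_3}$ in turn. None vanishes identically, since $\mathfrak A\ne\emptyset$. Thus
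$$\Psi(x_1,x_2)=\sum_ip_i(x_1x_2)^i(x_1+x_2)^{D-2i}$$
has no zero with $x_1$ and $x_2$ in that half-plane.

For $x\ne0$, the real parts of $x$, $1/x$ and $x+1/x$ have the same sign. Given $u\notin(-\infty,0]$, choose $y$ with $\operatorname{Re}y>0$ and $y^2=1/u$, and solve $x+1/x=y$. Then $y^DG(u)=\Psi(x,1/x)\ne0$. Hence
$$G(u)=p_au^a\prod_{l=1}^{b-a}(1+\rho_lu),\qquad\rho_l>0,$$
and $p_i>0$ exactly when $a\le i\le b$. Here $b\le D/2$, and $a\le\min(r_1,r_2)$ because some $f_i$ is positive.

By (1), $Z(t)$ is the coefficient of $x^{r_1}$ in $\sum_ip_i(tx)^i(1+x)^{D-2i}$. Therefore
$$Z(t)=p_at^a\,[x^{r_1-a}]\ (1+x)^{D-2b}\prod_{l=1}^{b-a}\bigl(x^2+(2+\rho_lt)x+1\bigr).\tag{2}$$
Let $\operatorname{Re}t\ge0$. A root of the $l$th quadratic satisfies $x+1/x=-2-\rho_lt$, so it has negative real part. The polynomial in $x$ in (2) thus has all its roots in the open left half-plane. By Gauss–Lucas, none of its coefficients of orders $0,\dots,D-2a$ vanishes. The order $r_1-a$ lies in this range, so $Z(t)\ne0$ unless $t=0$.

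The support of $(f_i)$ is the interval from $a$ to $\min(b,r_1,r_2)$. At an interior point $i$, put $\alpha=r_1-i$, $\beta=r_2-i$ and $q=\alpha+\beta\ge2$. Since $b-i\le q/2$, Newton's inequalities give
$$p_i^2\ge\Bigl(1+\frac1{b-i}\Bigr)p_{i-1}p_{i+1}\ge\Bigl(1+\frac2q\Bigr)p_{i-1}p_{i+1}.$$
Since $\alpha\beta\le q^2/4$,
$$\frac{\binom{q+2}{\alpha+1}\binom{q-2}{\alpha-1}}{\binom q\alpha^2}=\frac{(q+1)(q+2)}{q(q-1)}\cdot\frac{\alpha\beta}{\alpha\beta+q+1}\le\frac{q(q+1)}{(q-1)(q+2)}\le1+\frac2q .$$
Together these give $f_{i-1}f_{i+1}\le f_i^2$. ■

**Corollary 8.** *Under $\pi_t$ for any $t>0$, and in particular under the uniform law, $T$ is distributed as a sum of independent variables with values in $\{0,1,2\}$. If it has mean $\mu$ and variance $\sigma^2>0$, and $\Phi$ is the standard normal distribution function, then*
$$\sup_x\bigl|\Pr[T\le\mu+\sigma x]-\Phi(x)\bigr|\le\frac2\sigma,\qquad \Pr[|T-\mu|\ge y]\le2\exp\Bigl(-\frac{y^2}{2\sigma^2+4y/3}\Bigr)\quad(y>0).$$

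**Proof:** By Proposition 6, the generating function $Z(tx)/Z(t)$ is a product of polynomials of degree at most 2 with nonnegative coefficients. Normalize each to equal 1 at $x=1$. (This use of a zero-free half-plane is familiar; see [17].) The centred summands are bounded by 2, so the inequalities of Berry–Esseen and Bernstein apply. ■

**Remark:** The proofs remain valid if some cells outside the first two rows are required to be 0. In that setting the half-plane cannot be replaced by a wider sector. Take $r_1=r_2=q$, and add $q$ rows of sum 1, each confined to its own pair of columns with sums 2 and 1. Then $G=(1+u)^q$. With $y=t+2$, formula (2) gives $Z=y^q+q(q-1)y^{q-2}+\cdots$. This polynomial is even or odd and has no root with $\operatorname{Re}y>0$, so its roots are imaginary. One of them has $|y|^2\ge2(q-1)$. When no cells are forbidden, we do not know whether all the roots of $Z$ are real.

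## 4. Simulating Rare Values for Two Species:

We keep $k=2$. For $t>0$, define a walk on $\mathfrak A$ as follows.

i. Choose an unordered pair of distinct 1s of $M$ uniformly.

ii. If they define an interchange, leading to $M'$, move to $M'$ with probability $\min(1,t^{T(M')-T(M)})$.

iii. If no move is made, remain at $M$.

The walk is reversible with respect to $\pi_t$. For $t=1$ it is the walk of [16]. By (1), we are free to equalize the first two row sums before running it, so we analyse only that case.

**Proposition 9.** *Suppose $|r_1-r_2|\le1$ and $|\mathfrak A|\ge2$, and put $\theta=\max(t,1/t)$. The second largest eigenvalue of the walk satisfies*
$$\beta_1\le1-\bigl(4mn^7N^2\theta^3\bigr)^{-1}.$$

The proof uses the complementary encoding of Jerrum and Sinclair [11], random pairings as in [14] and [19], and a decomposition into fibres in the manner of [13]. We first set up the pairings for general $k$, since Section 5 needs them too.

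Let $X$ and $Y$ be bottoms, and put $\delta_j=|c_j(X)-c_j(Y)|$. A cell where they differ is an $X$*-cell* or a $Y$*-cell*, according to which matrix has the 1. A *pairing* $\psi$ consists of a maximum matching between $X$-cells and $Y$-cells in each row and in each column. Let $\nu(X,Y)$ be the number of pairings.

The row matchings are perfect. In column $j$ exactly $\delta_j$ cells are unmatched, all of one kind. The matched pairs therefore link the cells into cycles and $\frac12\sum\delta_j$ paths. We call the paths *trails*. A trail begins and ends with a row pair, so it has a $Y$-cell at one end, in some column $j$, and an $X$-cell at the other, in a column $j'\ne j$. We say that it runs from $j$ to $j'$.

To *flip* a trail is to complement its cells in both matrices. This preserves the row sums. It moves one unit of the first profile from $j$ to $j'$, and one unit of the second from $j'$ to $j$. Flipping any set of trails gives two bottoms whose profiles lie coordinatewise between $c(X)$ and $c(Y)$. Flipping all the trails exchanges the two profiles.

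**Lemma 10.** *Fix bottoms $X',Y'$ and a vector $\delta$. Consider the triples $(X,Y,\psi)$ with this $\delta$ from which $(X',Y')$ arises by flipping trails. They all have the same value $\nu$ of $\nu(X,Y)$. The number of different $\psi$ among them, regarded as sets of unordered pairs of cells, is at most*
$$\nu\prod_j\binom{\delta_j}{q_j},\qquad q_j=\tfrac12\bigl(\delta_j-|c_j(X')-c_j(Y')|\bigr).$$

**Proof:** Flips preserve the set of cells where the two matrices differ, and matched cells remain of opposite kinds. A row with $2\beta$ such cells contributes a factor $\beta!$ to both counts.

A column with $2\beta+\delta_j$ such cells contributes $(\beta+\delta_j)!/\delta_j!$ to $\nu$. For $(X',Y')$, it has $\beta+q_j$ cells of one kind and $\beta+\delta_j-q_j$ of the other. The number of matchings of size $\beta$ between these is
$$\frac{(\beta+q_j)!\,(\beta+\delta_j-q_j)!}{\beta!\,q_j!\,(\delta_j-q_j)!}\le\binom{\delta_j}{q_j}\frac{(\beta+\delta_j)!}{\delta_j!}.\qquad■$$

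**Proof of Proposition 9:** We first work with profiles for which $W>0$. Write $c\sim c'$ if they differ by moving one unit between two columns. Put
$$u=t/4,\qquad w(c)=W(c)u^{T(c)},\qquad\Lambda=\sum_cw(c).$$

Give each triple $(X,Y,\psi)$ the weight $u^{T(X)+T(Y)}/\nu(X,Y)$. The triples with profiles $c,c'$ then have total weight $w(c)w(c')$. The trails of a triple are the edges of a multigraph on the columns, with degrees $\delta_j\le2$. Order them by running along each path or cycle of this multigraph in turn, using a rule that depends only on $\psi$. Flipping them in this order takes the first profile from $c(X)$ to $c(Y)$ along a simple path of at most $n$ steps.

Let $(X',Y')$ be the pair after $i$ flips. Let $J$ be the set of columns that meet two trails, exactly one of which has been flipped. Then $|J|\le2$ and
$$T(X)+T(Y)=T(X')+T(Y')+|J|.$$
The data $(X',Y',J)$ determine $\delta$, and the product of binomial coefficients in Lemma 10 equals $2^{|J|}$. Given also $i$ and $\psi$, we recover $(X,Y)$. So the total weight of the paths that visit a profile $c$ is at most
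$$(n+1)\,w(c)\,\Lambda\sum_{|J|\le2}(2u)^{|J|}\le(n+1)(1+2nu)^2\,w(c)\,\Lambda .$$
The weight using a step $c\sim c'$ is bounded by the weight visiting either end. Let $g$ be a function of the profile, with $w$-weighted mean $\bar g$. Apply Cauchy–Schwarz along each path in the identity
$$2\Lambda\sum_cw(c)(g(c)-\bar g)^2=\sum_{c,c'}w(c)w(c')(g(c)-g(c'))^2 .$$
Since $1+2nu\le n\theta$, we obtain
$$\sum_cw(c)(g(c)-\bar g)^2\le n^4\theta^2\sum_{c\sim c'}\min(w(c),w(c'))\,(g(c)-g(c'))^2,\tag{3}$$
where the last sum is over unordered pairs.

We next count interchanges between neighbouring profiles. Take two classes with the same row sums, whose column sums $v$ and $v'$ differ by moving a unit from $j$ to $l$. If $v_j>v_l$, every matrix of the first class has a row in which a 1 can move from $j$ to $l$. Otherwise $v'_l>v'_j$, and every matrix of the second class admits the reverse move. So the number of pairs related by such a move is at least the size of the smaller class.

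Apply this to both tops and bottoms. A move in the top and the opposite move in the bottom make an interchange. As $|r_1-r_2|\le1$, the number $K(c)$ of tops with profile $c$ is a central binomial coefficient, and
$$2^D4^{-T(c)}/(2n)\le K(c)\le2^D4^{-T(c)}.\tag{4}$$
Give an edge $\{M,M'\}$ the conductance $\min(t^{T(M)},t^{T(M')})$, and let $C(c,c')$ be the total conductance between the profiles $c\sim c'$. There are at least $\min(W(c),W(c'))\min(K(c),K(c'))$ edges between them, and $|T(c)-T(c')|\le1$. Hence
$$2^D\min(w(c),w(c'))\le8n\theta\,C(c,c').\tag{5}$$

Now let $f$ be a function on $\mathfrak A$, and let $g(c)$ be its mean over the matrices with profile $c$. Let $\mathcal D$ be the sum over edges of the conductance times $(f(M)-f(M'))^2$. Write $\mathcal D=\mathcal D_0+\mathcal D_1$, where $\mathcal D_0$ comes from the edges that preserve the profile.

The matrices with a given profile form a product of two classes. Theorem 2 and the subadditivity of variance on a product give
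$$S_0:=\sum_Mt^{T(M)}\bigl(f(M)-g(c(M))\bigr)^2\le\tfrac12\mathcal D_0 .$$
At most $mn^2/2$ edges at any matrix change the profile. On each such edge, split the difference of $g$ into the difference of $f$ and two values of $\pm(f-g)$. This gives
$$\sum_{c\sim c'}C(c,c')(g(c)-g(c'))^2\le3\mathcal D_1+\tfrac32mn^2S_0\le\tfrac34mn^2\mathcal D .$$
Combining this with (3), (4) and (5),
$$\sum_Mt^{T(M)}(f(M)-\bar g)^2\le S_0+2^D\sum_cw(c)(g(c)-\bar g)^2\le7mn^7\theta^3\mathcal D .$$
The left side is at least $Z(t)\operatorname{Var}_{\pi_t}f$. The Dirichlet form of the walk is $\mathcal D/\bigl(Z(t)\binom N2\bigr)$, and the bound follows. ■

Proposition 9 is useful only for polynomially bounded $\theta$. The next lemma shows that such weights suffice to reach the largest values of $T$. Recall that $p_i>0$ exactly for $a\le i\le b$.

**Lemma 11.** *If $a\le i<b$, then $p_i\le m^2n^4p_{i+1}$.*

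**Proof:** A *slide* moves a 1 along its row so as to turn a bottom into another bottom. Slides are reversible, and a bottom admits at most $mn^2/4$ of them. It is therefore enough to show that from any bottom $X$ with $T(X)=i$, at most two slides reach $T=i+1$. Suppose this fails for $X$.

Call column $j$ *empty*, *single* or *double* when $c_j(X)$ is 0, 1 or 2. There are $D-2i\ge2$ singles. Let $R_j$ be the set of rows in which column $j$ of $X$ has a 1. A slide from one single to another raises $T$. So all singles have the same set $R$, of size $v$ say, and they have $s_j=v+1$. The singles must also have a common set after any one slide that preserves $T$.

Suppose $l$ is empty and $h\in R_l\setminus R$. Slide the 1 in row $h$ from $l$ to a single. This preserves $T$, makes $l$ single, and leaves another single untouched. Hence $R_l=R\cup\{h\}$ and $s_l=v+1$.

Suppose $l$ is double and $h\in R\setminus R_l$. Sliding from a single to $l$ shows in the same way that $R_l=R\setminus\{h\}$ and $s_l=v+1$.

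It follows that:

* a column with $s_l\ge v+2$ is double, with $R_l\supseteq R$;
* a column with $s_l\le v$ is empty, with $R_l\subseteq R$;
* a column with $s_l=v+1$ has $|R_l\cap R|=v-1$ if it is double, and $|R_l\cap R|=v$ otherwise.

For a bottom $Y$, let $d(Y)$ count its doubles with $s_l\le v+1$. The rows $R$ of $X$ contain exactly $\sum_l\min(s_l,v)-d(X)$ ones. The same rows of $Y$ contain at most $\sum_l\min(s_l,v)-d(Y)$ ones. The row sums agree, so $d(Y)\le d(X)$. All the remaining columns are double in $X$. Thus $T(Y)\le T(X)$ for every $Y$, contrary to $i<b$. ■

**Proposition 12.** *For arbitrary feasible margins and any $E\subseteq\{0,\dots,n\}$, the probability $\Pr[T\in E]$ under the uniform law can be approximated.*

**Proof:** By (1), it suffices to approximate each $p_i$ with $i\le D/2$. We use two auxiliary classes, with all other margins unchanged. In $\mathfrak A'$ the first two row sums are $D-i$ and $i$. In $\mathfrak A^*$ they are $\lceil D/2\rceil$ and $\lfloor D/2\rfloor$. By (1), $\mathfrak A^*$ is not empty. If $\mathfrak A'$ is empty, then $p_i=0$. Otherwise, for every $t>0$,
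$$p_i=|\mathfrak A'|\cdot\Pr\nolimits_{\mathfrak A'}[T=i]=\frac{Z^*(t)}{t^i\binom{D-2i}{\lfloor D/2\rfloor-i}}\cdot\pi_t^*[T=i],\tag{6}$$
where stars refer to $\mathfrak A^*$.

Let $t$ range over the grid points in $[1/n,8m^2n^4]$. Every state has $\pi^*_t$-probability at least $2^{-mn}\theta^{-n}$. By Proposition 9, the lazy version of our walk therefore simulates $\pi_t^*$. Theorem 3 and Lemma 5(i) approximate the first factors in (6). By Lemma 5(ii), it remains to bound one of the probabilities in (6) from below when $p_i>0$. Put $u=p_{i-1}/p_i$, with $p_{-1}=0$. The sequence $(p_h)$ is log-concave, by Proposition 6.

If $u\le1/(2n)$, then $p_{i-h}\le(2n)^{-h}p_i$ for all $h\ge0$. Also $D-2i+2h\le n$ whenever $p_{i-h}>0$. Hence
$$|\mathfrak A'|=\sum_{h\ge0}p_{i-h}\binom{D-2i+2h}h\le\sum_{h\ge0}2^{-h}p_i=2p_i,$$
and the first probability is at least $1/2$.

Otherwise Lemma 11 gives $1/(2n)<u\le m^2n^4$, and $p_hu^h$ is largest at $h=i$. Take a grid point $t$ within a factor $1+1/(2n)$ of $4u$. Then $p_h(t/4)^h\le e\,p_i(t/4)^i$ for all $h$. By (4),
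$$\pi_t^*[T=i]\ge\frac1{2en(n+1)}.\qquad■$$

## 5. Testing Several Species for Exclusion:

Now let $k\ge2$ be arbitrary. Fix $1\le\ell<k$, and put
$$U=\sum_j(c_j-\ell)_+=D-V_\ell(c).$$
For $\ell=1$, the number of columns covered by the $k$ rows is $D-U$. For $\ell=k-1$, $U$ is the number of columns that contain all $k$ rows. We want to approximate $\Pr[U\le\tau]$ for an integer $\tau$.

Regard a top as the set of its $D$ occupied cells, and write $W(A)$ for $W(c(A))$. Under $\pi_t$, the top has law
$$\mu_t(A)=W(A)t^{U(A)}/Z(t).$$
If $D\le k$, we can list all the tops and use Theorem 3, so assume $D>k$. Consider the following chain on the support of $\mu_t$.

i. Delete $k$ cells of $A$, chosen uniformly.

ii. Draw a new top from $\mu_t$, conditioned to contain the remaining cells.

**Proposition 13.** *For $0<t\le1$, this chain has nonnegative eigenvalues, and $\beta_1\le1-\binom Dk^{-1}$.*

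Such chains were used in [2] for strongly Rayleigh measures with partition constraints. The passage below from covariances to eigenvalues is that of [1] and [3], in the form given in [6].

**Proof:** The function $\phi(S)=(|S\cap\{1,\dots,k\}|-\ell)_+$ has the exchange property of Theorem 4. Indeed, if $i$ can be exchanged with an $i'$ from the same part, top or bottom, then neither value changes. If it cannot, then $S$ has more elements than $S'$ in the part containing $i$, and any exchange works by convexity.

Condition $\mu_t$ on containing a set $R$ of cells, an event we assume has positive probability. Let $R_j$ be the set of rows of these cells in column $j$. The polynomial
$$g_j=\sum_{S\supseteq R_j,\ |S|=s_j}t^{\phi(S)}\prod_{h\in S}x_h$$
is Lorentzian, since it comes from the unrestricted sum by differentiation and multiplication by a monomial.

Fix $i\le k$. Replace $x_i$ by a new variable $z_j$ in $g_j$, multiply over $j$, and extract the coefficient of $\prod_{h\ne i}x_h^{r_h}$. The result is Lorentzian, and it is proportional to the conditional generating function of row $i$. The Hessian of its logarithm at $(1,\dots,1)$ is the covariance matrix of that row minus the diagonal matrix of its means. This Hessian is negative semidefinite.

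Write $I_e$ for the indicator that cell $e$ is occupied, and $q_e$ for its conditional mean. Cauchy–Schwarz over the $k$ rows gives, for all real $a_e$,
$$\operatorname{Var}\Bigl(\sum_ea_eI_e\Bigr)\le k\sum_eq_ea_e^2 .$$
Given $f$, take $a_e=\operatorname{Cov}(f,I_e)/q_e$, which is the change in the mean of $f$ on learning that $e$ is occupied. (Take $a_e=0$ if $q_e=0$.) Then
$$\sum_eq_ea_e^2=\operatorname{Cov}\Bigl(f,\sum_ea_eI_e\Bigr)\le\Bigl(k\operatorname{Var}f\sum_eq_ea_e^2\Bigr)^{1/2},$$
so $\sum q_ea_e^2\le k\operatorname{Var}f$.

Reveal the cells of $A$ in uniformly random order. When $d$ cells remain hidden, the next one is $e\notin R$ with probability $q_e/d$. In expectation, revealing it removes at most a fraction $k/d$ of the conditional variance. When $k$ cells remain, the expected conditional variance is therefore at least
$$\prod_{d=k+1}^D\Bigl(1-\frac kd\Bigr)\operatorname{Var}_{\mu_t}f=\binom Dk^{-1}\operatorname{Var}_{\mu_t}f .$$
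This expected conditional variance is the Dirichlet form of the chain. Steps i and ii are adjoint operators, so the eigenvalues are nonnegative. ■

The chain may jump over the threshold $\tau$. When $t$ is exponentially small, missing the threshold by one could cost an exponential factor. The next lemma repairs such jumps.

**Lemma 14.** *Let $A,A'$ be tops that differ in at most $2k$ cells, with $W(A)W(A')>0$ and $U(A)\le\tau<U(A')$. Then there are tops $B,B'$, each differing from $A$ in at most $2k^2$ cells, such that*
$$U(B)\le\tau,\qquad U(B')\le U(A)+U(A')-\tau,\qquad W(A)W(A')\le32^k\,W(B)W(B').$$

**Proof:** Let $c,c'$ be the profiles of $A,A'$, so that $\sum\delta_j\le2k$. Take bottoms $X,Y$ with these profiles, and a pairing $\psi$. It has at most $k$ trails.

Let $H$ be the $k\times n$ binary matrix with $H_{hj}=1$ exactly when $h\le c_j$. Its first $h$ rows contain $V_h(c)$ ones. Define $H'$ from $c'$ in the same way, and put $d_h=V_h(c')-V_h(c)$. Form a directed multigraph whose vertices are the columns and $k$ *levels*, with the following arcs.

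i. For each trail from $j$ to $j'$, there is an arc $j\to j'$.

ii. There is an arc from level $h$ to column $j$ if $H_{hj}>H'_{hj}$, and the reverse arc if $H_{hj}<H'_{hj}$.

iii. For $h<k$, there are $d_h$ arcs from level $h$ to level $h+1$ if $d_h>0$, and $-d_h$ reverse arcs if $d_h<0$.

Column $j$ has $\delta_j$ arcs in and $\delta_j$ arcs out. At level $h$, the net inflow on arcs ii and the net outflow on arcs iii both equal $d_h-d_{h-1}$, where $d_0=d_k=0$. So the arcs split into elementary directed cycles.

Select some of these cycles. Flip their trails in $X$ and $Y$, and complement the cells of their arcs ii in $H$ and $H'$. By the balance at the columns, the new profiles $z,z'$ are the column sums of the altered $H,H'$.

Let $y_h$ be the net number of selected arcs from level $h$ to level $h+1$, with $y_k=0$. It lies between 0 and $d_h$. By the balance at the levels, the first $h$ rows of the altered matrices contain $V_h(c)+y_h$ and $V_h(c')-y_h$ ones. Any $h$ rows of a binary matrix with column sums $z$ contain at most $V_h(z)$ ones, so
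$$V_h(z)\ge V_h(c)+y_h,\qquad V_h(z')\ge V_h(c')-y_h .\tag{7}$$
Both right sides are at least $\min(V_h(c),V_h(c'))$. By Theorem 1, $z$ and $z'$ are profiles of tops.

Each cycle uses at most one arc between levels $\ell$ and $\ell+1$, and $d_\ell=U(A)-U(A')$. We can therefore make the selection so that $y_\ell=U(A)-\tau$. Then (7) gives the two required bounds on $U$. Call a pair $(z,z')$ obtained in this way *good*.

Make one such selection for each $(X,Y,\psi)$, and give the triple weight $1/\nu(X,Y)$. The total weight is $W(c)W(c')$. The flipped matrices, $\psi$, and the set of flipped trails together determine $(X,Y)$. By Lemma 10,
$$W(c)W(c')\le2^k\cdot4^k\sum_{(z,z')\text{ good}}W(z)W(z').$$
There are at most $\prod(\delta_j+1)\le4^k$ good pairs, so one of them satisfies the third inequality.

Finally, take any top with profile $z$. Regard the cells where it differs from $A$ as arcs between rows and columns, directed according to which matrix has the 1. These arcs split into directed cycles and $\frac12\sum|z_j-c_j|\le k$ elementary paths between columns. Each path visits a row at most once, so it has at most $2k$ cells. Changing $A$ only on the paths gives $B$. The same construction with $z'$ gives $B'$. ■

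**Proposition 15.** *For arbitrary feasible margins, $1\le\ell<k$ and any integer $\tau$, the probability $\Pr[U\le\tau]$ under the uniform law can be found to within a factor $1\pm\epsilon$, with probability at least $3/4$. The time required is $(kn)^{O(k^2)}$ times a polynomial in $m$, $n$ and $1/\epsilon$.*

**Proof:** We may assume $0\le\tau\le kn$. Let $Q$ be the number of matrices with $U\le\tau$. For $0<t\le1$, let $h(t)$ be the $\pi_t$-mean of the $[0,1]$-valued variable $t^{\tau-U}\mathbf 1_{\{U\le\tau\}}$. Then
$$Q=t^{-\tau}Z(t)\,h(t).$$
We use the $O(kmn^2)$ grid points in $[2^{-mn},1]$.

A step of the chain in Proposition 13 chooses among at most $n^k$ tops. Theorem 3 approximates their weights, so the step can be carried out with any inverse polynomial error in total variation. Also $\log(1/\mu_t(A))$ is polynomially bounded on the support. Thus $\mu_t$ can be simulated. By Lemma 5, it remains to show that $Q>0$ implies $h(t)\ge(kn)^{-O(k^2)}$ at some grid point.

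If $\pi_1[U\le\tau]\ge1/2$, take $t=1$. Otherwise, note that $\pi_t[U\le\tau]\ge1/2$ at $t=2^{-mn}$, because $Q\ge1$ and $|\mathfrak A|\le2^{mn}$. By continuity, some $t\in[2^{-mn},1]$ makes this probability exactly $1/2$.

Let $P$ be the transition matrix of the chain for this $t$. Apply Proposition 13 to the indicator of $\{U\le\tau\}$. Using reversibility,
$$\frac1{4\binom Dk}\le\sum\mu_t(A)P(A,A')\le\sum\sqrt{\mu_t(A)\mu_t(A')},$$
where both sums run over the transitions with $U(A)\le\tau<U(A')$. For each of them, Lemma 14 and $t\le1$ give
$$\mu_t(A)\mu_t(A')\le32^k\,\frac{t^\tau W(B)}{Z(t)}\,\mu_t(B'),\qquad U(B)\le\tau .$$
A given top serves as $B$ for at most $L=(kn+1)^{2k^2+2k}$ transitions, and likewise as $B'$. The numbers $t^\tau W(B)/Z(t)$, summed over the tops with $U(B)\le\tau$, give $h(t)$. By Cauchy–Schwarz,
$$\frac1{4\binom Dk}\le32^{k/2}L\sqrt{h(t)} .$$
Since $D\le kn$, this is the required bound. Rounding $t$ up to a grid point changes $h(t)=Q/\sum_Mt^{U(M)-\tau}$ by a factor of at most $e$. Finally, divide the estimate of $Q$ by an estimate of $|\mathfrak A|$. ■

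**Remark:** For $k\ge3$ we have not treated the opposite tail, and it will need a different idea. The arguments of this section still apply when some cells of the bottom are forbidden, and in that setting the opposite tail is hard.

To see this, take $n$ triples from a set of $3q$ points. Make each triple a column of sum 3. Make each point a bottom row of sum 1, confined to the triples that contain it. Add three top rows of sum $n-q$, and take $\ell=2$. Then a matrix with $U\ge n-q$ exists exactly when the triples contain an exact cover, which is NP-complete to decide.
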